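# Multisequence Continued Fractions as Isometry: Exact Lévy Classes for Joint Linear and Jump Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** — Vielhaber showed that the continued fraction expansion of one sequence over $\mathbb F_q$ is an isometry, and derived almost sure bounds for its linear and jump complexity. We extend and sharpen these bounds for $M$ independent, uniformly distributed sequences, for every $M\ge1$ and every $q$.

The discrepancies that govern the joint linear complexity profile can be rearranged into an array of independent vectors. This gives Kolmogorov's integral test, with explicit mean and variance, for the joint jump complexity. For the largest deviation of the profile from $Mn/(M+1)$, we decide membership of every nondecreasing unbounded function in all four Lévy classes by explicit series.

We also find the limit law of the joint linear complexity. After $s$ symbols it is distributed, up to an exponentially small error, as $\lceil (s+W)/(M+1)\rceil$, where $W$ is a signed sum of $2M$ independent geometric variables.

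## I. Introduction

Fix a prime power $q$ and an integer $M\ge1$, and put $N=M+1$, $t=1/q$. A *multisequence* is an array $a=(a_{n,m})$, $n\ge1$, $1\le m\le M$, over $\mathbb F_q$. Its $m$-th row has the generating series $G_m=\sum_n a_{n,m}x^{-n}$. All probabilities refer to independent, uniformly distributed symbols.

We read $a$ column by column. At *stage* $(n,m)$, $0\le m\le M$, the first $m$ rows are known to length $n$ and the others to length $n-1$. The initial stage is $(0,M)$. An *isometry* is a map of multisequences that preserves the first place at which two multisequences differ. It permutes the prefixes of each length, and hence preserves the distribution.

A monic polynomial $Q=\sum Q_ix^i$ of degree $l$ *generates* $(c_1,\dots,c_k)$ if $\sum_iQ_ic_{j+i}=0$ for $1\le j\le k-l$. The *joint linear complexity* $L(n,m)$ is the least degree of a monic polynomial that generates all rows as known at stage $(n,m)$. We write $L(n)=L(n,M)$ and define the *deviation* and two *jump complexities* by

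$$D(n)=NL(n)-Mn,\qquad J(n)=\#\{1\le k\le n: L(k)>L(k-1)\},$$
$$J^*(n)=\#\{(k,m):1\le k\le n,\ 1\le m\le M,\ L(k,m)>L(k,m-1)\}.$$

For $M=1$, $D$ is the function $m$ of [15], and $J=J^*$ is the usual jump complexity.

We use the notation

$$(z)_j=\prod_{i=0}^{j-1}(1-zt^i),\qquad {j\brack \ell}=\frac{(t)_j}{(t)_\ell(t)_{j-\ell}},\qquad \theta=(t)_M .$$

Implied constants may depend on $q$ and $M$, and in almost sure statements they may be random. Logarithms without a base are natural.

*History.* For $M=1$, the probabilistic theory goes back to Niederreiter [12]. Vielhaber [15] proved that the expansion is an isometry $\mathbf K$ whose degree part $\mathbf K_D$ is equidistributed. He deduced the law of the iterated logarithm for $J$. For $q=2$ he also obtained the integral test for $J$, the upper classes of $\max_{k\le n}|D(k)|$, and bounds for its lower classes [15, Ths. 24, 25, 28].

For general $M$, Wang and Niederreiter [18] enumerated the multisequences of given complexity, and proved in [14] that $L(n)/n\to M/N$ almost surely. The estimate $\mathbb EL(n)=Mn/N+O(1)$ is in [11]; see also [13].

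Vielhaber and Canales [16], [17] observed that the algorithm of Dai and Feng [4] is an isometry, and turned it into a Markov chain, the Battery–Discharge Model. They found its invariant measure up to a constant and gave a logarithm law for the deviation. From computations they conjectured the constant and a closed formula for the limit distribution [16, Conjs. 21, 23]. They also asked for closed forms of their other series, among them the mean of $J^*$ [17].

Recently Kwon [10] proved independence, and a law of the iterated logarithm, for the jumps in the columns that immediately follow a record of $n-L(n)$. These columns have density $1/N$.

Our results hold for all $q$ and $M$, and are arranged as follows.

Section II derives the known Markov chain in a form that displays its symmetries.

Section III computes its distribution at every finite time, and then the limit law of $L(n,m)$ (Theorem 5).

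Section IV extends $\mathbf K_D$ to multisequences, with an independence statement that covers every column (Theorem 7). It also gives the mean rate of $J^*$ in closed form.

Section V contains the main results. Theorem 9 is the integral test for $J$ and $J^*$. Theorem 13 determines, among nondecreasing unbounded functions, all four Lévy classes of the largest deviation. We do not treat the 2-adic part of [15].

## II. The Isometry $\mathbf K_M$

### A. Words of $M+1$ Letters

We describe the profile by words $y=(y_1,\dots,y_N)\in\mathbb Z^N$, with $|y|=\sum y_i$. There are two kinds of steps.

- The step $R$ replaces $y$ by $(y_N+1,y_1,\dots,y_M)$.
- The step $T_m$, $1\le m\le M$, reads a *discrepancy* $\delta\in\mathbb F_q$. If $y_m>y_{m+1}$ and $\delta\ne0$, it leaves $y$ unchanged, and we speak of a *discharge*. Otherwise it exchanges $y_m$ and $y_{m+1}$.

Start with $y(0,M)=(0,\dots,0)$. *Round* $n$ consists of $R$, which produces $y(n,0)$, followed by $T_1,\dots,T_M$. The step $T_m$ reads $\delta_{n,m}$ and produces $y(n,m)$. Thus $|y(n,m)|=n$. We put $y(n)=y(n,M)$.

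The letter in place $m+1$ of $y(n,m)$ is called *active*, and the other letters are *batteries*. A discharge lowers the active letter. Any other step $T_m$ preserves its value.

The next theorem is the model of [4], [16] in these coordinates. We include a proof by the usual method of order bases [2].

**Theorem 1.** *There is an isometry $\mathbf K_M\colon a\mapsto(\delta_{n,m})$ such that at every stage*
$$L(n,m)=n-y_{m+1}(n,m).$$
*In particular, $L(n,m)>L(n,m-1)$ exactly at the discharges.*

*Proof.* For $b=(Q,P_1,\dots,P_M)\in\mathbb F_q[x]^N$ let $E_j=QG_j-P_j$. At stage $(n,m)$ put
$$\Phi(b)=(E_1,\dots,E_m,\;x^{-n}Q,\;E_{m+1},\dots,E_M).$$
Order the monomials $x^de_i$ by $d$; for equal $d$, a smaller $i$ gives a larger monomial. A monic $Q$ of degree $l$ generates the known rows if and only if, for suitable $P_j$, the leading term of $\Phi(b)$ is $x^{l-n}e_{m+1}$.

We maintain a basis $b_1,\dots,b_N$ of $\mathbb F_q[x]^N$, depending only on the symbols already read, such that $\Phi(b_i)$ has leading term $x^{-y_i}e_i$. These terms lie in different coordinates, so they cannot cancel in a polynomial combination. The least possible $l-n$ is therefore $-y_{m+1}$, as claimed.

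At stage $(0,M)$ take $b_j=(0,-e_j)$ for $j\le M$ and $b_N=(1,0,\dots,0)$.

From $(n-1,M)$ to $(n,0)$, the last coordinate of $\Phi$ is divided by $x$ and moved to the front. This preserves the order of the monomials. Hence $(b_N,b_1,\dots,b_M)$ is a suitable basis, and its word is $Ry$.

From $(n,m-1)$ to $(n,m)$, the coordinates $m$ and $m+1$ are exchanged. Let $k=y_m$ and $v=y_{m+1}$, and let $\delta=\delta_{n,m}$ be the coefficient of $x^{-k}$ in $E_m(b_m)$. In the new coordinates $m,m+1$, the top-degree coefficients of $\Phi(b_m)$ are $(\delta,1)$, and those of $\Phi(b_{m+1})$ are $(1,0)$. Replace $(b_m,b_{m+1})$ by
$$(\delta^{-1}b_m,\ x^{k-v}b_m-\delta b_{m+1})\quad\text{if }k>v\text{ and }\delta\neq0,$$
$$(b_{m+1},\ b_m-\delta x^{v-k}b_{m+1})\quad\text{otherwise.}$$
This is a suitable basis, and its word is the one given by $T_m$.

Finally, the polynomial $Q$ of the old $b_m$ is monic of degree $n-k$. So $\delta_{n,m}$ equals $a_{n,m}$ plus a function of earlier symbols, and $\mathbf K_M$ is an isometry. $\square$

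The $\delta_{n,m}$ are thus independent and uniform, and the words form a Markov chain. Its steps commute with *translations*, which add the same integer to all letters. We write $[y]$ for the set of translates of $y$.

### B. The Weight of a Word

Let $\varphi(d)=d-1$ for $d\ge1$ and $\varphi(d)=-d$ for $d\le0$. For a word of any length put
$$\kappa(y)=\sum_{i<j}\varphi(y_i-y_j).$$
This is the "class" of [16]. It is invariant under translation and under $y\mapsto y^*=(-y_N,\dots,-y_1)$. Since $\varphi(1-d)=\varphi(d)$, it is also invariant under $R$.

Exchanging neighbours $y_m>y_{m+1}$ raises $\kappa$ by one. Hence the transition probabilities satisfy
$$t^{\kappa(y)}\,T_m(y,y')=t^{\kappa(y')}\,T_m(y',y).\tag{1}$$

Part (i) of the next lemma is a form of Bott's formula for the affine symmetric group (see [3]).

**Lemma 2.** *(i) For $r\geq0$ and $|z|<1$ we have $\sum_{u\in\mathbb N_0^r}t^{\kappa(u)}z^{|u|}=1/(z)_r$.*

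*(ii) Let $y$ have $r$ nonnegative and $\ell$ negative letters. Let $u\in\mathbb N_0^r$ be the subword of nonnegative letters. Let $v\in\mathbb N_0^\ell$ arise from the subword of negative letters by reversal and $d\mapsto-1-d$. Then*
$$|y|=|u|-|v|-\ell,\qquad \kappa(y)=\kappa(u)+\kappa(v)+\ell|u|+r|v|+I,$$
*where $I$ counts the pairs in which a negative letter precedes a nonnegative one. The sum of $t^I$ over all placements of the negative letters is ${r+\ell\brack\ell}$.*

*Proof.* (i) Call the series $B_r(z)$. The words with $u_1\ge1$ are the images of all words under $R$, and contribute $zB_r(z)$. Those with $u_1=0$ contribute $B_{r-1}(tz)$. Thus $(1-z)B_r(z)=B_{r-1}(tz)$, and $B_0=1$.

(ii) A pair of letters $u_i$ and $-1-v_j$ contributes $u_i+v_j$ to $\kappa$, and one more if the negative letter comes first. The last assertion is the inversion formula for Gaussian binomial coefficients. $\square$

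## III. Consequences for the Joint Linear Complexity

### A. The Distribution at Finite Time

**Theorem 3.** *Let $n\ge1$, $0\le m\le M$, and $y\in\mathbb N_0^N$ with $|y|=n$. Suppose that $y$ has $r$ nonzero letters, $j$ of them among $y_1,\dots,y_m$. Then*
$$\mathbb P\big(y(n,m)=y\big)=(t)_{r-1}\,t^{\kappa(y)}\cdot\begin{cases}1,&y_{m+1}>0,\\ 1-t^j,&y_{m+1}=0.\end{cases}$$
*In particular, this probability is exactly $\theta t^{\kappa(y)}$ when all letters are positive.*

*Proof.* We use induction on the stage. At $(1,0)$ the formula gives mass one to $(1,0,\dots,0)$ and mass zero to the other words.

Consider a step $R$. If $y_N>0$, then $r$ and $\kappa$ are unchanged. If $y_N=0$, then $j=r$, the image has $r+1$ nonzero letters, and $(t)_{r-1}(1-t^r)=(t)_r$. Words beginning with $0$ are not reached, and the formula gives them mass zero.

Consider a step $T_m$. If the letters in places $m,m+1$ are both positive, use (1). If both are zero, nothing changes.

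Otherwise they are $p>0$ and $0$. Let $i$ be the number of nonzero letters to their left. Before the step, the orders $(p,0)$ and $(0,p)$ have masses $w$ and $tw(1-t^i)$, where $w=(t)_{r-1}t^\kappa$ is computed for the first order. After the step their masses are
$$(1-t)w+tw(1-t^i)=w(1-t^{i+1})\qquad\text{and}\qquad tw,$$
as required. $\square$

The constant $\theta$ is the one predicted in [16, Conj. 21].

Let $\rho$ be the first $n\ge1$ for which all letters of $y(n)$ are equal. At this time the chain restarts, up to translation. The rounds therefore split into independent, identically distributed *cycles*.

**Corollary 4.** *(i) $\mathbb P(\rho=Nk)=\theta(1-\theta)^{k-1}$ for $k\ge1$. Hence $\mu:=\mathbb E\rho=N/\theta$.*

*(ii) For every $m$ and $y$, the expected number of $n\in\{1,\dots,\rho\}$ with $y(n,m)\in[y]$ is $t^{\kappa(y)}$.*

*Proof.* (i) Cycles end only at multiples of $N$. By Theorem 3, a cycle ends at $Nk$ with probability $\theta$, for every $k\ge1$. The renewal equation determines the law of $\rho$ from these numbers, and the geometric law solves it.

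(ii) For large $n$, the probability of $y(n,m)\in[y]$ is $\theta t^{\kappa(y)}$ if $n\equiv|y|\pmod N$, and zero otherwise. Its Cesàro limit is $t^{\kappa(y)}/\mu$. Apply the renewal–reward theorem. $\square$

### B. The Limit Law

Let $V_1,\dots,V_M$ be independent, with $\mathbb P(V_i=g)=(1-t^i)t^{ig}$ for $g\ge0$. Let $V=\sum V_i$, let $V'$ be an independent copy of $V$, and put
$$W=V-V'.$$
Then $\mathbb Ez^V=\theta/(tz)_M$. Lemma 2(i) and the $q$-binomial theorem [5] give
$$\mathbb P(V=g)=\theta\!\!\sum_{u\in\mathbb N_0^M,\ |u|=g}\!\!t^{\kappa(u)+g}=(1-t^M)\,t^g\,(t^{g+1})_{M-1}.\tag{2}$$
In particular, $\mathbb P(V\ge g)\le2t^g$ for all integers $g$.

**Theorem 5.** *Let $n\ge1$ and $0\le m\le M$, and let $s=(n-1)M+m$ be the number of symbols read. The total variation distance between the laws of*
$$L(n,m)\qquad\text{and}\qquad\Big\lceil\frac{s+W}{M+1}\Big\rceil$$
*is at most $2q^{M-n}$.*

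*Proof.* For $n\in\mathbb Z$, let $w_n$ be the measure $\theta t^{\kappa(y)}$ on $\{y\in\mathbb Z^N:|y|=n\}$. For $t<|z|<1$, Lemma 2 gives
$$\sum_{y:\,y_N\ge0}t^{\kappa(y)}z^{|y|}=\sum_{\ell=0}^M{M\brack\ell}\frac{(t/z)^\ell}{(zt^\ell)_{N-\ell}\,(t^{N-\ell}/z)_\ell}
=\frac{\sum_\ell{M\brack\ell}(t/z)^\ell(z)_\ell\,(t/z)_{M-\ell}}{(z)_N\,(t/z)_M}.$$
The $q$-Vandermonde identity [5] states that $\sum_\ell{M\brack\ell}\zeta^\ell(z)_\ell(\zeta)_{M-\ell}=(z\zeta)_M$. So the last numerator is $\theta$, and
$$\sum_n w_n(y_N\ge0)\,z^n=\frac{\theta^2}{(1-z)(tz)_M(t/z)_M}=\frac{\mathbb Ez^W}{1-z}.$$
Comparing coefficients and translating, we get $w_n(y_N\ge k)=\mathbb P(W\le n-Nk)$. Letting $k\to-\infty$ shows that $w_n$ is a probability measure.

The bijection $R^{M-m}$ moves the letter in place $m+1$, unchanged, to place $N$. It preserves $\kappa$ and raises $|y|$ by $M-m$. Hence
$$w_n(n-y_{m+1}\le l)=\mathbb P(W\le Nl-s)=\mathbb P\big(\lceil(s+W)/N\rceil\le l\big).$$

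By Theorem 3, the law of $y(n,m)$ agrees with $w_n$ on the words with positive letters. By Lemma 2(i), their total mass is the coefficient of $z^{n-N}$ in $\theta/(z)_N$, which is $\mathbb P(V\le n-N)$. The distance is therefore at most $\mathbb P(V\ge n-M)$. $\square$

**Corollary 6.** *(i) With $s$ as above, $\mathbb P(L(n,m)=l)$ differs by at most $2q^{M-n}$ from $\gamma(Nl-s)$. Here $\gamma(d)=\gamma(M-d)$, and for $d\ge1$*
$$\gamma(d)=\theta^2\sum_{i=1}^M(-1)^{i-1}\,\frac{t^{i(i-1)/2}\,(1-t^{iN})}{(t)_{M-i}\,(t)_{M+i}}\;t^{i(d-M)}.$$

*(ii) The expected joint linear complexity is*
$$\mathbb EL(n)=\frac{Mn}{N}+\frac{M}{2N}+\frac{\theta^2}{N}\sum_{\omega^N=1,\ \omega\ne1}\frac{\omega^n}{(\omega^{-1}-1)\,|(t\omega)_M|^2}+O(nq^{-n}).$$

*Proof.* (i) Put $\gamma(d)=\mathbb P(d-M\le W\le d)$. The symmetry follows from that of $W$. The rational function $\mathbb Ez^W$ is $O(|z|^{-M})$ at infinity. Its poles outside the unit circle are simple and lie at $t^{-1},\dots,t^{-M}$. Taking residues gives, for $g\ge1-M$,
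$$\mathbb P(W=g)=\theta^2\sum_{i=1}^M(-1)^{i-1}\frac{t^{i(i-1)/2}(1-t^i)}{(t)_{M-i}(t)_{M+i}}\,t^{ig}.$$
Now sum over $d-M\le g\le d$.

(ii) Since $L(n)\le n$ and $\mathbb P(|W|\ge g)=O(t^g)$, Theorem 5 gives $\mathbb EL(n)=\mathbb E\lceil(Mn+W)/N\rceil+O(nt^n)$. We have
$$N\lceil(Mn+W)/N\rceil=Mn+W+\big((n-W)\bmod N\big).$$
Insert the expansion $(k\bmod N)=M/2+\sum_{\omega\ne1}\omega^k/(\omega^{-1}-1)$ and take expectations. $\square$

*Remark.* Part (i) is an alternating sum with the same products as the one conjectured in [16, Conj. 23]. We do not claim that the power of $q$ in each term agrees with the one printed there.

## IV. Consequences for the Jump Complexity

### A. The Degree Part $\mathbf K_D$

The steps $T_m$ only permute the letters, and $R$ raises one letter by one. Give a round the *label* $(k,i)$ if its step $R$ raises a letter to $k$ and leaves exactly $i$ letters below $k$. Here $k\ge1$ and $0\le i\le M$.

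The number of letters below $k$ drops by one in each such round and never grows. Hence no label occurs twice. If a cycle ends at time $Nk$, the labels used so far are exactly those with first entry at most $k$. By Corollary 4, almost surely every label occurs.

In the round labelled $(k,i)$, the active letter is compared once with each battery. Let
$$\mathbf K_D(a)_{k,i}\in\mathbb F_q^{\,i}$$
list the discrepancies read at the $i$ batteries that are below $k$.

**Theorem 7.** *(i) The array $\mathbf K_D(a)$ determines the whole profile $L(n,m)$. If round $n$ has label $(k,i)$, then $L(n)>L(n-1)$ if and only if $\mathbf K_D(a)_{k,i}\ne0$.*

*(ii) The entries $\mathbf K_D(a)_{k,i}$ are independent, and each is uniform on $\mathbb F_q^{\,i}$.*

*Proof.* (i) During $T_1,\dots,T_M$ the active letter is at most $k$. So the discrepancies at the other batteries have no effect on the word. The active letter equals $k$ until the first discharge. Hence a discharge occurs if and only if one of the $i$ listed discrepancies is nonzero.

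(ii) Take independent uniform $U_{k,i}\in\mathbb F_q^{\,i}$, and run the chain using $U_{k,i}$ in the round labelled $(k,i)$. The label of a round and the places of its low batteries are determined by the earlier rounds, and no label recurs. So the vector used in each round is uniform, given the earlier ones.

The same holds for the chain driven by $\mathbf K_M(a)$. The two sequences of labels and vectors therefore have the same law, and almost surely each sequence determines its array. $\square$

For $M=1$ this corresponds to [15, Ths. 14, 15]. The rounds with labels $(k,M)$ are those studied by Kwon [10].

The numbers $\xi_k=\#\{i:\mathbf K_D(a)_{k,i}\ne0\}$ are thus independent and identically distributed. Their mean is $N\alpha$ and their variance is $N\sigma^2$, where
$$\alpha=\frac1{M+1}\sum_{i=1}^M(1-q^{-i}),\qquad \sigma^2=\frac1{M+1}\sum_{i=1}^Mq^{-i}(1-q^{-i}).\tag{3}$$

### B. The Number of Discharges

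Define $\alpha_*=\mathbb EJ^*(\rho)/\mu$ and $\sigma_*^2=\operatorname{Var}\big(J^*(\rho)-\alpha_*\rho\big)/\mu$.

**Proposition 8.** *We have $0<\sigma_*<\infty$ and*
$$\alpha_*=M\,\frac{q-1}{q+1}\,(1-\eta),\qquad\text{where}\quad \eta=\frac{\sum_{i=1}^M(1-t^i)(1-t^{N-i})}{N(1-t^M)}.$$

*Proof.* By Corollary 4(ii), the expected number of steps $T_m$ in a cycle that meet a tie $y_m=y_{m+1}$ is the sum of $t^{\kappa(y)}$ over all such $[y]$. Applying a power of $R$ and translating, we may assume that $y_M=y_N=-1$.

Split the other $M-1$ letters as in Lemma 2(ii). The last two letters add $2|u|+2|v|$ to $\kappa$. The sum is therefore
$$\sum_{\ell+r=M-1}{M-1\brack\ell}\frac1{(t^{\ell+2})_r\,(t^{r+2})_\ell}=\frac{(t)_{M-1}}{\theta^2}\sum_{\ell+r=M-1}(1-t^{\ell+1})(1-t^{r+1})=\mu\eta .$$
The remaining weight $\mu(1-\eta)$ is divided between $y_m>y_{m+1}$ and $y_m<y_{m+1}$ in the ratio $1:t$. In the first case a discharge has probability $1-t$. Summing over $m$ gives $\alpha_*$.

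The variance is finite because $J^*(\rho)\le M\rho$. To see that it is positive, fix $k\ge1$. Let the active letter climb from $0$ to $k$ and only then discharge at a zero battery. Do this $M$ times, and then let the last letter climb to $k$. This cycle has positive probability, length $Nk$, and $M$ discharges. Hence $\alpha_*>0$, and $J^*(\rho)-\alpha_*\rho$ is not constant. $\square$

*Example.* For $M=2$ we get $\alpha_*=\frac23-\frac4{3q(q+1)}$, the value found numerically in [17]. If also $q=2$, then $\alpha=5/12$, $\sigma^2=7/48$ and $\alpha_*=4/9$.

## V. Lévy Classes for $J$, $J^*$ and $D$

### A. Lévy Classes

We use the terminology of [15]. For a random sequence $F$, a real sequence $f$ belongs to

- $UUC(F)$ if almost surely $F(n)<f(n)$ for all large $n$;
- $ULC(F)$ if almost surely $F(n)\ge f(n)$ infinitely often;
- $LUC(F)$ if almost surely $F(n)\le f(n)$ infinitely often;
- $LLC(F)$ if almost surely $F(n)>f(n)$ for all large $n$.

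We need two classical facts about standard Brownian motion $B$.

*Strong approximation* [9]. Consider i.i.d. variables with mean $0$, variance $1$, and a finite moment generating function near $0$. On a suitable probability space their partial sums are $B(j)+O(\log j)$ almost surely.

*Kolmogorov's test* [7]. Let $g$ be continuous, positive and nondecreasing. The probability that $B(x)\ge\sqrt x\,g(x)$ for arbitrarily large $x$ is $0$ if $\int^\infty g(x)e^{-g(x)^2/2}\,dx/x$ converges, and $1$ otherwise.

### B. Jump Complexity

**Theorem 9.** *Let $q$ and $M$ be arbitrary, and let $F(n)$ be either of*
$$\frac{J(n)-\alpha n}{\sigma\sqrt n},\qquad\frac{J^*(n)-\alpha_*n}{\sigma_*\sqrt n}.$$
*Let $f$ be positive and nondecreasing. If*
$$\sum_n\frac{f(n)}n\,e^{-f(n)^2/2}$$
*converges, then $f\in UUC(F)$ and $-f\in LLC(F)$. If it diverges, then $f\in ULC(F)$ and $-f\in LUC(F)$.*

*In particular, $F(n)/\sqrt{2\log\log n}$ almost surely has upper limit $1$ and lower limit $-1$.*

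*Proof.* We first show that on a suitable probability space
$$\sqrt n\,F(n)=B(n)+O(n^{1/3})\quad\text{almost surely.}\tag{4}$$
By Corollary 4(i) and the Borel–Cantelli lemma, each of the first $n$ cycles has length $O(\log n)$. By Theorem 7, $J(Nk)=\xi_1+\dots+\xi_k$ whenever a cycle ends at $Nk$. Hence
$$J(n)=\sum_{k\le n/N}\xi_k+O(\log n).$$
Strong approximation and Brownian scaling give (4) for $J$.

For $J^*$, let $j(n)$ be the number of cycles completed by time $n$. Up to $O(\log n)$, the difference $J^*(n)-\alpha_*n$ is the sum of the first $j(n)$ terms of an i.i.d. sequence distributed as $J^*(\rho)-\alpha_*\rho$. These terms are centred and have an exponential moment, so strong approximation applies. Almost surely $j(n)=n/\mu+O(n^{3/5})$, and the Brownian increments over such distances are $O(n^{3/10}\log n)$. Scaling again gives (4).

The last assertion of the theorem follows from (4), and it settles the case of bounded $f$. If $f$ is unbounded, replace it for large $n$ by $\min(f(n),2\sqrt{\log\log n})$. This changes neither the convergence of the series nor the classes to which $\pm f$ belong.

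The functions $f\pm1/f$ are eventually nondecreasing, and their series converge or diverge together with that of $f$. Moreover $n^{1/3}=o(\sqrt n/f(n))$, and $B$ varies by $O(\log n)$ on $[n,n+1]$. Now apply Kolmogorov's test to $B$ and $-B$, with the linear interpolations of $f\pm1/f$. $\square$

For $M=1$, (3) gives $\alpha=(q-1)/(2q)$ and $\sigma^2=(q-1)/(2q^2)$, the constants of [15, Th. 25].

### C. The Largest Deviation in a Cycle

Put $D_+=D$, $D_-=-D$ and $D_0=|D|$. For $\bullet\in\{+,-,0\}$ let
$$H_\bullet(n)=\max_{0\le k\le n}D_\bullet(k),\qquad X_\bullet=H_\bullet(\rho).$$
The lower classes of $H_\bullet$ depend on the exact constant in the tail of $X_\bullet$, which we now determine.

By Theorem 1, $D(n)=|y|-Ny_N$ for $y=y(n)$. This number lies between $-\Delta_-(y)$ and $\Delta_+(y)$, where
$$\Delta_+(y)=|y|-N\min_iy_i,\qquad\Delta_-(y)=N\max_iy_i-|y|.$$
A round starting from $y$ lowers $\Delta_+$ by $M$ if $y_N$ is the unique smallest letter. Otherwise it raises $\Delta_+$ by $1$.

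**Lemma 10.** *We have $X_+=\max_{n\le\rho}\Delta_+(y(n))$ and $X_-+M=\max_{n\le\rho}\Delta_-(y(n))$. These two variables have the same law.*

*Proof.* The maximum of $\Delta_+$ in a cycle is followed by a decrease. At that time $y_N$ is the smallest letter, so $D=\Delta_+$. This gives the first identity.

Next,
$$M-D(n)=N(y_N(n)+1)-(n+1)\le\Delta_-(y(n+1)),$$
with equality if round $n+1$ raises a largest letter. Every other round lowers $\Delta_-$, so its maximum is attained after a round of this kind. This gives the second identity.

A cycle is a path from $(0,\dots,0)$ to some $(k,\dots,k)$ with no constant word in between. Its steps are
$$R,\ T_1,\dots,T_M,\ R,\ \dots,\ T_1,\dots,T_M,\ R,$$
where we omit the final steps $T_m$, which act trivially.

Replace each word $y$ by $y^*+(k,\dots,k)$, and read the path backwards. A step $R$ becomes a step $R$, because $R((Ry)^*)=y^*$. A step $T_m$ from $y$ to $y'$ becomes a step $T_{N-m}$ of probability $T_m(y',y)$. We thus obtain another cycle.

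By (1), the ratio of the probabilities of the two cycles telescopes to $1$, since $\kappa=0$ at both ends. So this involution preserves the law of a cycle, and it exchanges $\Delta_+$ and $\Delta_-$. $\square$

**Lemma 11.** *Start the chain from any word $y$ at the end of a round. For all integers $j\ge0$ and $h$, the probability that $\Delta_+\ge h$ after $j$ rounds is at most $2t^{\,h-N-\Delta_+(y)}$.*

*Proof.* Translate so that $\min y_i=0$. Put $g=|y|=\Delta_+(y)$ and $k=\lfloor(g+j-h)/N\rfloor+1$. The event says that some letter is still below $k$ after $j$ rounds, so we may assume $k\ge1$.

Call a round *idle* if it raises a letter that is already at least $k$, while some letter is below $k$. After at most $Nk$ other rounds, no letter is below $k$. The event therefore requires more than $j-Nk\ge h-N-g$ idle rounds.

Consider a round in which, after $R$, the active letter is at least $k$ and $i\ge1$ batteries are below $k$. The active letter remains at least $k$ if and only if the discrepancies at these $i$ batteries vanish. This has conditional probability $t^i$. Every idle round, except possibly the very first round, directly follows such an outcome.

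If instead the active letter drops below $k$, it stays below $k$ until a round raises it to $k$, and that round decreases $i$. So each value of $i$ contributes at most one run of such outcomes. The run is geometric with ratio $t^i$ and uses fresh discrepancies.

The number of idle rounds is thus stochastically at most $1+V$, and (2) gives the bound. $\square$

Define
$$c_+=\frac{(q^M-1)^2}{(M+1)(q-1)\,q^M},\qquad c_-=q^{-M}c_+,\qquad c_0=\begin{cases}c_+,&M=1,\\ c_++c_-,&M\ge2.\end{cases}\tag{5}$$

**Proposition 12.** *There is an $\varepsilon>0$ such that for $\bullet\in\{+,-,0\}$ and integers $h\to\infty$,*
$$\mathbb P(X_\bullet>h)=\mu\,c_\bullet\,t^h\big(1+O(t^{\varepsilon h})\big).$$

*Proof.* *Step 1: counting exits.* Call a time $n\le\rho$ an *exit* if $y_N(n)$ is the unique smallest letter and $h<\Delta_+(y(n))\le h+M$. These are the times at which $\Delta_+$ is about to fall from above $h$ to at most $h$. By Lemma 10, $X_+>h$ if and only if the number $Z$ of exits is positive.

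The word at an exit is a translate of $(u_1+1,\dots,u_M+1,0)$, where $u\in\mathbb N_0^M$ and $h-M<|u|\le h$. It has $\kappa=\kappa(u)+|u|$. By Corollary 4(ii) and (2),
$$\mathbb EZ=\theta^{-1}\,\mathbb P(h-M<V\le h)=\mu c_+t^h\big(1+O(t^h)\big).\tag{6}$$
Together with Lemma 10, this gives $\mathbb P(X_0>h)=O(t^h)$.

*Step 2: after an exit.* Write $u=v+(j,\dots,j)$ with $\min v_i=0$. During the next $j+1$ rounds no battery is below the active letter. The chain moves deterministically to a translate of $y^\circ=(v_1,\dots,v_M,0)$, and $0\le D\le h$ at the end of each of these rounds. If $v=0$, the cycle ends there.

Let $v\ne0$. By Theorem 3, the chain started at $(0,\dots,0)$ is at $y^\circ$ after $|v|$ rounds with probability at least $\theta t^{\kappa(y^\circ)}$. Such a visit belongs to the first cycle, because $y^\circ$ has a zero letter. Also $\kappa(y^\circ)\le M|v|$. By the Markov property, the probability of reaching $|D|>h$ from $y^\circ$ before the cycle ends is at most
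$$\min\Big(1,\frac{\mathbb P(X_0>h)}{\theta t^{M|v|}}\Big)=O\big(t^{\,h/(2M)-|v|/2}\big).$$
Here we used $\min(1,x)\le x^{1/(2M)}$.

Each $v$ comes from at most one admissible $u$, and the corresponding exit word has weight $O(t^{h+\kappa(v)})$. By Lemma 2(i),
$$\sum_{\min v_i=0}t^{\kappa(v)}z^{|v|}=\frac{1-z^M}{(z)_M}.$$
The right side is holomorphic for $|z|<q$, so the series converges at $z=\sqrt q$. Hence the expected number of exits that are followed, in the same cycle, by a time with $|D|>h$ is
$$O\big(t^{\,h+h/(2M)}\big).\tag{7}$$

Every exit except the last one is of this kind. So (6) and (7) prove the claim for $X_+$. The claim for $X_-$ follows from Lemma 10.

*Step 3: both signs in one cycle.* If $M=1$, then $\Delta_+=\Delta_-$, and Lemma 10 gives $X_0=X_+$.

Let $M\ge2$. We must show that $\mathbb P(X_+>h,\ X_->h)=O(t^{h+\varepsilon h})$. By (7), it remains to treat cycles in which a time with $D<-h$ precedes an exit. Choose $C$ with $\mathbb P(\rho>Ch)=O(t^{2h})$. By Corollary 4(ii) and Lemma 11, these cycles have probability at most
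$$O(t^{2h})+\sum_{[y]:\ \Delta_-(y)>h}t^{\kappa(y)}\min\big(1,\ 2Ch\,t^{\,h-N-\Delta_+(y)}\big).\tag{8}$$

Let $g_i$ be the gap between the $i$-th and $(i+1)$-th largest letters of $y$. Then
$$\Delta_+=\sum_iig_i,\qquad\Delta_-=\sum_i(N-i)g_i,\qquad\kappa\ge\sum_ii(N-i)g_i-N^2 .$$
Since $N\ge3$, we have $i(N-i)\ge\max(N-i,\,2N/3)$ for $1\le i\le M$. Therefore
$$\kappa+N^2\ge\max\big(\Delta_-,\ \tfrac23(\Delta_++\Delta_-)\big).$$
In particular, only $O(x^M)$ sets $[y]$ have $\kappa\le x$, and those with $\kappa\ge x$ have total weight $O(x^Mt^x)$.

The terms of (8) with $\Delta_+\ge3h/4$ thus contribute $O(h^Mt^{7h/6})$. The other terms contribute $O(h^{M+1}t^{5h/4})$. $\square$

### D. Linear Complexity Deviation

**Theorem 13.** *Let $q$ and $M$ be arbitrary, let $\bullet\in\{+,-,0\}$, and let $f$ be nondecreasing and unbounded.*

*(i) If $\sum_nq^{-f(n)}$ converges, then $f\in UUC(H_\bullet)$. Otherwise $f\in ULC(H_\bullet)$. The same holds with $D_\bullet$ in place of $H_\bullet$.*

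*(ii) Let $n_h=\min\{n:f(n)\ge h\}$, and let $c_\bullet$ be as in (5). If*
$$\sum_{h\ge1}\exp\big(-c_\bullet\,n_h\,q^{-h}\big)$$
*converges, then $f\in LLC(H_\bullet)$. Otherwise $f\in LUC(H_\bullet)$.*

*Proof.* Let $X^{(i)}$ be the maximum of $D_\bullet$ in the $i$-th cycle. These variables are independent copies of $X_\bullet$. Almost surely the $i$-th cycle ends at time $\mu i+O(i^{2/3})$.

(i) Put $C=\lceil2\mu\rceil$. Almost surely the $i$-th cycle lies in $[i,Ci]$ for all large $i$. By Proposition 12, $\mathbb P(X^{(i)}\ge x)$ has exact order $t^x$.

If the series converges, the Borel–Cantelli lemma gives $X^{(i)}<f(i)$ for all large $i$. If it diverges, so does $\sum_it^{f(Ci)}$, by monotonicity, and then $X^{(i)}\ge f(Ci)$ infinitely often. This proves the claim for $D_\bullet$. It carries over to $H_\bullet$ because $f$ is nondecreasing and unbounded.

(ii) If $H_\bullet(n)\le f(n)$ and $h=\lfloor f(n)\rfloor$, then $H_\bullet(n_h)\le h$. Conversely, $H_\bullet(n_h)\le h$ implies $H_\bullet(n_h)\le f(n_h)$. So we must decide whether $\tau_h>n_h$ for infinitely many $h$, where
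$$\tau_h=\min\{n:H_\bullet(n)>h\}.$$
Put
$$p_h=\mathbb P(X_\bullet>h),\qquad\nu_h=\min\{i:X^{(i)}>h\},\qquad\lambda_h=c_\bullet n_ht^h .$$
Then $\mathbb P(p_h\nu_h>x)\le e^{1-x}$. In particular, almost surely $p_h\nu_h\le h$ for large $h$. Since $\tau_h=\mu\nu_h+O(\nu_h^{2/3})$, Proposition 12 gives
$$c_\bullet t^h\tau_h=p_h\nu_h+o(1)\quad\text{almost surely.}\tag{9}$$

Suppose that $\sum e^{-\lambda_h}<\infty$. Then almost surely $p_h\nu_h\le\lambda_h-1$ for all large $h$. By (9), $\tau_h\le n_h$ for all large $h$.

Suppose that $\sum e^{-\lambda_h}=\infty$. Given $\nu_0,\dots,\nu_{h-1}$, the variable $X^{(\nu_{h-1})}$ is distributed as $X_\bullet$ conditioned on $X_\bullet\ge h$, and the later cycles are fresh. So for $x\ge0$,
$$\mathbb P\big(\nu_h-\nu_{h-1}>x\mid\nu_0,\dots,\nu_{h-1}\big)=\Big(1-\frac{p_h}{p_{h-1}}\Big)(1-p_h)^{\lfloor x\rfloor}.$$
The events $A_h=\{p_h(\nu_h-\nu_{h-1})>\lambda_h+1\}$ are therefore independent.

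We have $p_h/p_{h-1}\to t$ and $hp_h\to0$. Hence $\mathbb P(A_h)$ is at least a positive constant times $e^{-\lambda_h}$, for all large $h$ with $\lambda_h\le h$. The other $h$ contribute only a finite amount to $\sum e^{-\lambda_h}$.

So almost surely infinitely many $A_h$ occur. By (9), $\tau_h>n_h$ infinitely often. $\square$

**Corollary 14.** *The function, defined for large $n$ by*
$$f_\beta(n)=\log_q\frac{c_\bullet\,n}{\log\log n+\beta\log\log\log n},$$
*lies in $LUC(H_\bullet)$ for $\beta\le1$ and in $LLC(H_\bullet)$ for $\beta>1$.*

*Proof.* Here $\log n_h\sim h\log q$, so $c_\bullet n_hq^{-h}=\log h+\beta\log\log h+O(1)$. The series in Theorem 13(ii) behaves like $\sum 1/(h\log^\beta h)$. $\square$

*Remark.* For $q=2$ and $M=1$ we have $c_0=1/4$. Up to terms $o(1)$, the functions given in [15, Th. 28] are $\lfloor f_0-\varepsilon\rfloor\in LLC$ and $\lfloor f_0+2+\varepsilon\rfloor\in LUC$. Theorem 13(ii) decides every nondecreasing function between them.

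For $M=1$ this is a longest-run problem, for which tests of this type are known; see Guibas and Odlyzko [6] and Klass [8]. For $M\ge2$, the additional ingredient is Proposition 12.

Part (i) of Theorem 13 is due to Niederreiter [12] for $M=1$. For general $M$ it is closely related to the Khintchine-type theorems in [1], and we include it to have all four classes.

*Open Problem.* The variance $\sigma_*^2$ is the one constant in our tests that we have not evaluated for $M\ge2$. Does it have a closed form comparable to (3)?

## VI. Conclusion

Labelling the columns of a multisequence by pairs $(k,i)$ turns the jumps of its joint linear complexity profile into independent trials. Together with the exact distribution of the underlying Markov chain, this extends the Bernoulli model of [15] to any number of sequences over any finite field.

We obtained the limit law of the joint linear complexity with an exponential error term. For monotone boundaries, we obtained necessary and sufficient tests for the Lévy classes of both jump complexities and of the largest deviation.
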